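# Constant Gain Adaptive Algorithms That Outperform LMS-Newton in Parameter Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Moustakides proved that LMS-Newton is the fastest member of a large class of constant gain algorithms when they are compared at equal excess mean square error. We solve the same problem for the power of the parameter error, and for every other positive definite quadratic criterion. The input is stationary with known covariance $\mathbf Q$, the noise is white and independent of the input, and the step size tends to zero. We determine exactly which steady-state covariances are compatible with a given convergence rate. For the parameter error of a filter of length $N$, the maximum efficacy is $N/(\operatorname{tr}\mathbf Q^{-1/2})^2$. It exceeds that of LMS-Newton by a factor that can be arbitrarily close to $N$. We also determine, within absolute constants, the shortest time needed to reduce the initial error by a finite factor, and we obtain the exact constants in two limiting regimes. In one of them, a constant gain algorithm needs asymptotically no more samples than least squares, and requiring a monotone learning curve costs exactly the factor $j_0^2/4\approx1.446$, where $j_0$ is the first positive zero of the Bessel function $J_0$.**

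***Index Terms*— Adaptive estimation, efficacy, LMS-Newton, matrix gain, settling time.**

## I. Introduction

Every constant gain adaptive algorithm trades convergence speed against steady-state accuracy. The customary benchmark for this tradeoff is LMS-Newton, which multiplies the LMS update by the inverse of the input covariance matrix $\mathbf Q$ [2].

In [1], Moustakides justified this benchmark. He introduced the *efficacy*, which for small step sizes measures convergence rate per unit of excess mean square error (EMSE). Over a class that allows arbitrary nonlinear functions of the input history, he proved that the efficacy is at most $1/N$ and that LMS-Newton attains this value. He also remarked that the power of the parameter error would suit pure estimation problems better than the EMSE, but did not pursue it.

There are good reasons to expect the same answer for that criterion. With decreasing step sizes, the Newton gain minimizes the whole asymptotic covariance matrix, and hence all quadratic criteria at once [3], [4]. With constant step size and a prescribed rate, the same holds among symmetric matrix gains, as we recall in Section IV-A. The parameter error at a fixed rate is minimized in [5], but over error nonlinearities rather than over regression vectors.

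Nonsymmetric matrices are known to help in other problems. A skew-symmetric drift accelerates a Gaussian diffusion with a given equilibrium, and the best rates and prefactors are found in [6]–[9]. There, the injected noise, or its trace, is fixed independently of the drift. In an adaptive filter the gain multiplies the noise as well, so rotation has a cost. A skew-symmetric component also appears in [10], in the optimum preconditioner for finitely many gradient steps. To our knowledge, the optimum efficacy for criteria other than the EMSE has not been determined.

We show that the optimality of LMS-Newton is special to the EMSE. For the parameter error, the results depend on two numbers,

$$s_1=\frac{(\operatorname{tr}\mathbf Q^{-1/2})^2}{N},\qquad s_2=\operatorname{tr}\mathbf Q^{-1},\qquad s_1\le s_2\le Ns_1. \tag{1}$$

Working with the class, the assumptions and the small step size limit of [1], we prove the following.

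1) A single trace inequality describes all attainable pairs of convergence rate and steady-state covariance (Theorem 1). It implies the bound of [1].
2) The maximum efficacy is $1/s_1$, whereas LMS-Newton has efficacy $1/s_2$ (Theorem 2).
3) At a given steady-state error, the least time needed to reduce every initial error by the factor $e^{-\ell}$, $\ell\ge1$, is of order $\ell s_1+s_2$. For LMS-Newton it is of order $\ell s_2$ (Theorem 3).
4) Up to absolute constants, both optima are attained by algorithms whose averaged error never increases (Theorem 4).

The last two results show that the improvement needs neither an infinitely long transient nor an initial burst.

Section II contains the model and two lemmas, and Section III defines the performance measures. The bounds and the algorithms are in Section IV. Section V gives examples, and Section VI concludes.

## II. Background Material

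Scalars are lowercase, vectors uppercase, and matrices boldface. The superscript $t$ denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. Inequalities between symmetric matrices are in the positive semidefinite order.

The data satisfy $y_n=W_*^tX_n+w_n$ with $W_*\in\mathbb R^N$. The algorithms of [1] have the form

$$W_n=W_{n-1}+\mu\sum_{i=0}^{p-1}\bigl(y_{n-i}-W_{n-1}^tX_{n-i}\bigr)Z_{n,i}, \tag{2}$$

where each regression vector $Z_{n,i}$ is a function of the inputs up to time $n$. We write $\Delta_n=W_n-W_*$.

### A. Assumptions

1) The inputs and the regression vectors are jointly stationary with finite fourth moments, and $\mathbf Q=\mathbb E\{X_nX_n^t\}$ is positive definite.
2) The noise is stationary, white and independent of the inputs, with mean zero and variance $\sigma_w^2$.

As with LMS-Newton, the design may use $\mathbf Q$.

### B. Transient and Steady State

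Put $\bar Z_n=\sum_{i=0}^{p-1}Z_{n+i,i}$, $\mathbf A=\mathbb E\{\bar Z_nX_n^t\}$ and $\mathbf R=\mathbb E\{\bar Z_n\bar Z_n^t\}$. Let $\lambda_{\min}(\mathbf A)$ be the smallest real part of an eigenvalue of $\mathbf A$. We call $\mathbf A$, and the algorithm, *stable* if this number is positive. In that case the equation

$$\mathbf{AP}+\mathbf{PA}^t=\mathbf R \tag{3}$$

has the unique solution $\mathbf P=\int_0^\infty e^{-\mathbf A\tau}\mathbf Re^{-\mathbf A^t\tau}d\tau$.

These matrices give the standard description of (2) for small $\mu$ [1], [3]. The averaged error at time $n$ is $e^{-\mu n\mathbf A}\Delta_0$, its power decays at the rate $2\mu\lambda_{\min}(\mathbf A)$, and the steady-state covariance is $\mu\sigma_w^2\mathbf P$, all to first order. Following [1], we define performance in terms of $\mathbf A$ and $\mathbf P$. Our theorems are exact statements about the measures so defined.

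Any stable $\mathbf A$ is realized by the member of (2) given by

$$W_n=W_{n-1}+\mu\,(y_n-W_{n-1}^tX_n)\,\mathbf{AQ}^{-1}X_n. \tag{4}$$

LMS-Newton is the case $\mathbf A=\mathbf I$. All our constructions have the form (4). For such algorithms and i.i.d. inputs, the Appendix verifies the first-order description directly.

### C. Two Lemmas

For stable $\mathbf A$, define the symmetric matrix $\mathbf G$ by

$$U^t\mathbf GU=2\int_0^\infty\Bigl\|\frac{d}{d\tau}e^{-\mathbf A\tau}U\Bigr\|^2d\tau. \tag{5}$$

*Lemma 1:* Let an algorithm be stable, let $\mathbf C=\mathbf A^{-1}$, and let $\mathbf P_0$ be the matrix $\mathbf P$ of algorithm (4) with the same $\mathbf A$. Then $\mathbf P\ge\mathbf P_0>0$, and $\mathbf P=\mathbf P_0$ if and only if $\bar Z_n=\mathbf{AQ}^{-1}X_n$ almost surely. The matrices $\mathbf P_0$ and $\mathbf G$ are the unique solutions of

$$\mathbf{CP}_0+\mathbf P_0\mathbf C^t=\mathbf Q^{-1},\qquad \mathbf{GC}+\mathbf C^t\mathbf G=2\mathbf I, \tag{6}$$

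and

$$2\operatorname{tr}\mathbf P\ \ge\ 2\operatorname{tr}\mathbf P_0=\operatorname{tr}\{\mathbf Q^{-1}\mathbf G\}. \tag{7}$$

*Proof:* The first step is taken from [1]. The second moment matrix of $\bar Z_n-\mathbf{AQ}^{-1}X_n$ is $\mathbf R-\mathbf{AQ}^{-1}\mathbf A^t$, which is therefore positive semidefinite. Hence

$$\mathbf P\ge\mathbf P_0=\int_0^\infty e^{-\mathbf A\tau}\mathbf{AQ}^{-1}\mathbf A^te^{-\mathbf A^t\tau}d\tau>0.$$

By (3), equality holds exactly when $\mathbf R=\mathbf{AQ}^{-1}\mathbf A^t$. Taking traces gives (7).

Next, $\mathbf{AP}_0+\mathbf P_0\mathbf A^t=\mathbf{AQ}^{-1}\mathbf A^t$ and $\mathbf A^t\mathbf G+\mathbf{GA}=2\mathbf A^t\mathbf A$. Multiply the first equation by $\mathbf C$ on the left and $\mathbf C^t$ on the right, and the second by $\mathbf C^t$ on the left and $\mathbf C$ on the right. This gives (6). The solutions are unique because $\mathbf C$ is stable. ■

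*Comment:* By (7), the steady-state error is a weighted sum of the kinetic energies of the averaged trajectories, with the largest weights on the weakly excited directions. LMS-Newton makes every trajectory exponential. The cheapest way to reach the origin in a given time, however, is to travel at constant speed.

*Lemma 2:* Let $\mathbf H$ be a real symmetric positive definite $b\times b$ matrix with trace $b$. There is a real matrix $\mathbf T$, all of whose eigenvalues equal one, such that $\mathbf T+\mathbf T^t=2\mathbf H$ and

$$\|e^{-\tau\mathbf T^{-1}}\|\le\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^{b-1}e^{-\theta\tau}\qquad(\tau\ge0,\ 0<\theta<1). \tag{8}$$

The proof is in the Appendix. The matrix $\mathbf T$ is a limiting, triangular case of the construction of Lelièvre, Nier and Pavliotis [7], whose device of a basis with constant diagonal we borrow. They may place the eigenvalues anywhere on a vertical line. We need them all at one point, because our dynamics is generated by $\mathbf T^{-1}$.

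## III. Local Performance Measures

Let accuracy be measured by $\mathbb E\{\Delta_n^t\mathbf M\Delta_n\}$ with $\mathbf M>0$. The corresponding efficacy is

$$\mathrm{EFF}=\frac{\lambda_{\min}(\mathbf A)}{2\operatorname{tr}\{\mathbf{MP}\}}. \tag{9}$$

The choice $\mathbf M=\mathbf Q$ gives the measure of [1], and $\mathbf M=\mathbf I$ gives the parameter error.

The substitution $W\to\mathbf M^{1/2}W$, $X\to\mathbf M^{-1/2}X$, $Z\to\mathbf M^{1/2}Z$ preserves the model, the class (2) and the eigenvalues of $\mathbf A$. It turns $\mathbf M$ into $\mathbf I$ and $\mathbf Q$ into $\mathbf M^{-1/2}\mathbf{QM}^{-1/2}$. We therefore take $\mathbf M=\mathbf I$ from now on. The results for any other criterion follow by this replacement of $\mathbf Q$, with transients measured in the norm defined by $\mathbf M$.

When $\mathbf A$ is not normal, its asymptotic rate may appear only after a long delay. We therefore use a second measure as well. For $\ell>0$, define the settling time and the *settling cost* by

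$$\tau_\ell=\min\{\tau:\ \|e^{-\mathbf A\tau'}\|\le e^{-\ell}\ \text{for all }\tau'\ge\tau\},\qquad \mathrm{SC}=\tau_\ell\operatorname{tr}\mathbf P. \tag{10}$$

Suppose that $\mu$ is chosen to give the steady-state error $\delta=\mu\sigma_w^2\operatorname{tr}\mathbf P$. The averaged error then settles after

$$\frac{\tau_\ell}{\mu}=\frac{\sigma_w^2}{\delta}\,\mathrm{SC} \tag{11}$$

iterations. Thus SC compares algorithms at equal steady-state error, as the efficacy does.

For LMS-Newton, $\mathbf P=\mathbf Q^{-1}/2$ and $\tau_\ell=\ell$, so

$$\mathrm{EFF}_{\rm Newton}=1/s_2,\qquad \mathrm{SC}_{\rm Newton}=\ell s_2/2. \tag{12}$$

For comparison, least squares on $n$ samples has asymptotic error power $\sigma_w^2s_2/n$. On the scale of (11), it corresponds to the value $s_2$.

## IV. Locally Optimum Algorithms

### A. Attainable Covariances and Optimum Efficacy

*Theorem 1:* Let $\lambda>0$, and let $\mathbf P$ be symmetric positive definite. There is an algorithm of the form (2) with this matrix $\mathbf P$ and with $\lambda_{\min}(\mathbf A)\ge\lambda$ if and only if

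$$\operatorname{tr}\{(\mathbf{QP})^{-1}\}\le 2N/\lambda. \tag{13}$$

*Proof:* Multiply the first equation of (6) by $\mathbf P_0^{-1}$ and take traces. Since $\mathbf P\ge\mathbf P_0$, we obtain

$$\operatorname{tr}\{\mathbf Q^{-1}\mathbf P^{-1}\}\le\operatorname{tr}\{\mathbf Q^{-1}\mathbf P_0^{-1}\}=2\sum_{i=1}^N\operatorname{Re}\frac1{\lambda_i}\le\frac{2N}{\lambda_{\min}(\mathbf A)}, \tag{14}$$

where the $\lambda_i$ are the eigenvalues of $\mathbf A$. This proves necessity.

Conversely, assume (13) and put $\lambda'=2N/\operatorname{tr}\{(\mathbf{QP})^{-1}\}\ge\lambda$. The matrix

$$\mathbf H=\tfrac{\lambda'}{2}\,\mathbf P^{-1/2}\mathbf Q^{-1}\mathbf P^{-1/2}$$

is positive definite with trace $N$. Take $\mathbf T$ from Lemma 2 and use (4) with $\mathbf A=\lambda'\mathbf P^{1/2}\mathbf T^{-1}\mathbf P^{-1/2}$. All eigenvalues of $\mathbf A$ equal $\lambda'$, and

$$\mathbf{CP}+\mathbf{PC}^t=\frac1{\lambda'}\mathbf P^{1/2}(\mathbf T+\mathbf T^t)\mathbf P^{1/2}=\mathbf Q^{-1}.$$

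Uniqueness in (6) gives $\mathbf P_0=\mathbf P$. ■

*Comment:* The bound in [1, Th. 3] says that the arithmetic mean of the eigenvalues of $2\mathbf{QP}$ is at least $\lambda_{\min}(\mathbf A)$. Theorem 1 says that even their harmonic mean is at least this large, and that there is no other restriction.

*Theorem 2:* The maximum efficacy of a stable algorithm of the form (2) is $1/s_1$. It is attained if and only if all of the following hold:

1) $\bar Z_n=\mathbf{AQ}^{-1}X_n$ almost surely;
2) all eigenvalues of $\mathbf A$ are equal;
3) $\mathbf P$ is proportional to $\mathbf Q^{-1/2}$.

One optimum algorithm is

$$W_n=W_{n-1}+\mu\,(y_n-W_{n-1}^tX_n)\,\mathbf Q^{-1/4}\mathbf T^{-1}\mathbf Q^{-3/4}X_n, \tag{15}$$

where $\mathbf T$ is given by Lemma 2 for $\mathbf H=N\mathbf Q^{-1/2}/\operatorname{tr}\mathbf Q^{-1/2}$.

*Proof:* Apply the Schwarz inequality for the trace inner product to $\mathbf P^{1/2}$ and $\mathbf P^{-1/2}\mathbf Q^{-1/2}$, and then use (14):

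$$(\operatorname{tr}\mathbf Q^{-1/2})^2\le\operatorname{tr}\mathbf P\cdot\operatorname{tr}\{\mathbf Q^{-1}\mathbf P^{-1}\}\le\frac{2N\operatorname{tr}\mathbf P}{\lambda_{\min}(\mathbf A)}.$$

This is the bound $\mathrm{EFF}\le1/s_1$.

Equality in the Schwarz inequality is condition 3). Equality in the first inequality of (14) means $\mathbf P=\mathbf P_0$, which is condition 1). Equality in the second means that every $\lambda_i$ is real and equal to $\lambda_{\min}(\mathbf A)$, which is condition 2).

Finally, apply the construction of Theorem 1 to $\mathbf P=(\operatorname{tr}\mathbf Q^{-1/2})\mathbf Q^{-1/2}/(2N)$. It has $\lambda'=1$, satisfies all three conditions, and gives (15). ■

*Corollary 1:* LMS-Newton is optimum for the criterion $\mathbf M$ if and only if $\mathbf M$ is a multiple of $\mathbf Q$. For $\mathbf M=\mathbf I$, the ratio of the optimum efficacy to that of LMS-Newton is $s_2/s_1$, whose supremum over $\mathbf Q$ is $N$.

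*Proof:* We have $s_1=s_2$ exactly when $\mathbf Q$ is a multiple of $\mathbf I$. The first claim follows by the substitution of Section III. The ratio is at most $N$ by (1), and it tends to $N$ for $\mathbf Q=\operatorname{diag}(\varepsilon,1,\dots,1)$ as $\varepsilon\to0$. ■

*Comment:* Symmetric gains give no improvement. Let $p=1$ and $Z_{n,0}=\mathbf KX_n$ with $\mathbf K$ symmetric positive definite. Then $\mathbf P=\mathbf K/2$, and $\lambda_{\min}(\mathbf{KQ})\ge\lambda$ is equivalent to $\mathbf K\ge\lambda\mathbf Q^{-1}$. Within this family, LMS-Newton is optimum for every criterion.

### B. Optimum Settling Cost

Let $\mathrm{SC}_*$ be the infimum of SC over all stable algorithms of the form (2). Choose orthonormal coordinates in which $\mathbf Q^{-1/2}=\operatorname{diag}(a_1,\dots,a_N)$. Then (7) reads

$$2\operatorname{tr}\mathbf P\ge\sum_i a_i^2\,\mathbf G_{ii}, \tag{16}$$

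with equality for algorithm (4).

*Theorem 3:* For every $N$, every $\mathbf Q>0$ and every $\ell\ge1$, with $u=\ell s_1/2$,

$$\max\bigl\{u,\ (1-e^{-\ell})^2s_2\bigr\}\ \le\ \mathrm{SC}_*\ \le\ \Bigl(1+\frac2{\sqrt\ell}\Bigr)^2\bigl(u^{1/3}+s_2^{1/3}\bigr)^3. \tag{17}$$

In particular, $\mathrm{SC}_*$ lies within absolute constant factors of $\ell s_1+s_2$. Moreover, along any sequence of problems with $\ell\to\infty$,

$$\frac{\mathrm{SC}_*}{u}\to1\ \text{ if }\ \frac{u}{s_2}\to\infty,\qquad\qquad \frac{\mathrm{SC}_*}{s_2}\to1\ \text{ if }\ \frac{u}{s_2}\to0.$$

*Proof:* It suffices to prove (17).

*Lower bound.* The norm of a matrix is at least its spectral radius, so $\tau_\ell\ge\ell/\lambda_{\min}(\mathbf A)$. Theorem 2 then gives $\mathrm{SC}\ge u$.

A trajectory that starts at a unit vector travels a distance of at least $1-e^{-\ell}$ by time $\tau_\ell$. By (5) and the Schwarz inequality, $\mathbf G_{ii}\ge2(1-e^{-\ell})^2/\tau_\ell$. Now (16) gives $\mathrm{SC}\ge(1-e^{-\ell})^2s_2$.

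*Upper bound.* For each integer $m\ge1$, we construct an algorithm (4) with

$$2\operatorname{tr}\mathbf P\le s_1+\frac{s_2}{m},\qquad \sqrt{\tau_\ell}\le\sqrt{\ell+\log(m+1)}+\sqrt{2m}. \tag{18}$$

For $N=1$, LMS-Newton satisfies (18). Let $N\ge2$, $b=m+1$ and $g=\lceil N/b\rceil$.

Fix $g$ positive group sizes, each at most $b$, that add up to $N$. Assign the indices $1,\dots,N$ to the groups by a uniform random permutation. The numbers $a_i$ have squared mean $s_1/N$ and variance $(s_2-s_1)/N$. For a group $\mathcal I$ of size $d$, the variance formula for sampling without replacement gives

$$\mathbb E\Bigl\{\frac1d\Bigl(\sum_{i\in\mathcal I}a_i\Bigr)^2\Bigr\}=\frac{d\,s_1}{N}+\frac{N-d}{N-1}\cdot\frac{s_2-s_1}{N}.$$

The sum over the groups is $s_1+\frac{g-1}{N-1}(s_2-s_1)$. Since $(g-1)b\le N-1$, some partition satisfies

$$\sum_{\mathcal I}\frac1{|\mathcal I|}\Bigl(\sum_{i\in\mathcal I}a_i\Bigr)^2\le\frac{ms_1+s_2}{b}. \tag{19}$$

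Fix this partition. On a group $\mathcal I$ of size $d$, let $\mathbf H$ be diagonal with entries

$$h_i=\frac mb\cdot\frac{d\,a_i}{\sum_{j\in\mathcal I}a_j}+\frac1b.$$

Then $\operatorname{tr}\mathbf H=d$ and $1/b\le h_i\le b$. Take $\mathbf T$ from Lemma 2. Let $\mathbf A$ be block diagonal, with the block $\mathbf H^{1/2}\mathbf T^{-1}\mathbf H^{-1/2}$ on $\mathcal I$.

On this block, $\mathbf H^{-1}$ solves the second equation of (6), so $\mathbf G_{ii}=1/h_i$. The group therefore contributes at most $\frac{b}{md}(\sum_{i\in\mathcal I}a_i)^2$ to the sum in (16). Together with (19), this proves the first part of (18).

The condition number of $\mathbf H^{1/2}$ is at most $b$. Using (8) and $\log\frac{1+\theta}{1-\theta}\le\frac{2\theta}{1-\theta}$, we get

$$\|e^{-\mathbf A\tau}\|\le b\exp\Bigl(\frac{2m\theta}{1-\theta}-\theta\tau\Bigr),\qquad\text{and hence}\qquad \tau_\ell\le\frac{\ell+\log b}{\theta}+\frac{2m}{1-\theta}.$$

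Minimizing over $\theta\in(0,1)$ proves the second part of (18).

Finally, put $r=(s_2/u)^{1/3}$ and $m=\lceil r^2\ell/2\rceil$. The first part of (18) gives $\operatorname{tr}\mathbf P\le u(1+r)/\ell$. We also have $\sqrt{2m}\le r\sqrt\ell+\sqrt2$ and $\log(m+1)\le\sqrt m\le r\sqrt\ell+1$. Since $\ell\ge1$,

$$\sqrt{\tau_\ell}\le\sqrt\ell+\frac{r\sqrt\ell+1}{2\sqrt\ell}+r\sqrt\ell+\sqrt2\le(\sqrt\ell+2)(1+r).$$

Therefore $\mathrm{SC}\le(1+2/\sqrt\ell)^2u(1+r)^3$, which is the upper bound in (17). ■

*Comment:* By (12), the best possible improvement over LMS-Newton is of order $\min\{\ell,\,s_2/s_1\}$. When $1\ll\ell\ll s_2/s_1$, a recursion that stores only its $N$ coefficients settles in asymptotically the number of samples that least squares needs for the same accuracy. LMS-Newton needs $\ell/2$ times as many.

### C. Algorithms With Monotone Learning Curves

The preceding constructions do not exclude a temporary increase of the error. Call a stable algorithm *monotone* if $\|e^{-\mathbf A\tau}U\|$ is nonincreasing in $\tau$ for every $U$. This is equivalent to $\mathbf A+\mathbf A^t\ge0$. Let $\mathrm{SC}_{\rm mon}$ be the infimum of SC over monotone algorithms, and put $\beta=j_0^2/4=1.4457\ldots$

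*Theorem 4:* For every $N$ and every $\mathbf Q>0$, some monotone algorithm has $\mathrm{EFF}\ge1/(6s_1)$. For every $\ell\ge1$,

$$\mathrm{SC}_{\rm mon}\le18\,\ell s_1+6s_2. \tag{20}$$

Along any sequence of problems with $\ell\to\infty$ and $\ell s_1/s_2\to0$,

$$\mathrm{SC}_{\rm mon}/s_2\to\beta. \tag{21}$$

*Proof:* We first study one building block.

*The block.* On $\mathbb R^d$, write $U=(u_1,\dots,u_d)^t$ and $u_{d+1}=0$. Let $\mathbf S$ be the shift $(\mathbf SU)_j=u_{j+1}$, and let $\mathbf B_d=\mathbf I-\mathbf S$. All eigenvalues of $\mathbf B_d$ equal one, and

$$\mathbf B_d+\mathbf B_d^t-\mathbf B_d^t\mathbf B_d=\mathbf I-\mathbf S^t\mathbf S\ge0.$$

Hence the block is monotone, and its trajectories satisfy $\|U'(\tau)\|^2\le-\frac{d}{d\tau}\|U(\tau)\|^2$. Integrating gives

$$\mathbf G\le2\mathbf I. \tag{22}$$

We have $e^{-\mathbf B_d\tau}=\sum_{k<d}p_k(\tau)\mathbf S^k$, where $p_k(\tau)=e^{-\tau}\tau^k/k!$. Let $d\le b\le\tau$ and $\rho=\sqrt{b/\tau}$. Using $\log(1/\rho)\le1/\rho-1$, we get

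$$\|e^{-\mathbf B_d\tau}\|\le\sum_{k\ge0}p_k(\tau)\rho^{k-b}=\rho^{-b}e^{-\tau(1-\rho)}\le e^{-(\sqrt\tau-\sqrt b)^2}. \tag{23}$$

By convexity, $\|e^{-\mathbf B_d\tau}V\|^2\le\sum_kp_k(\tau)\|\mathbf S^kV\|^2$. Each $p_k$ integrates to one over $\tau\ge0$. Taking $V=\mathbf B_dU$ in (5) therefore yields

$$U^t\mathbf GU\le2\sum_{j=1}^dj\,(u_j-u_{j+1})^2. \tag{24}$$

Let $\beta_d/d$ be the minimum of the sum in (24) over unit vectors. The test vector proportional to $u_j=d+1-j$ gives $\beta_d\le3d/(2d+1)<3/2$.

For a sharper asymptotic bound, take $u_j$ proportional to $\phi(j/(d+1))$, where $\phi(x)=J_0(j_0\sqrt x)$. This function is smooth on $[0,1]$ and satisfies $-(x\phi')'=\beta\phi$ and $\phi(1)=0$. Convergence of Riemann sums and integration by parts give

$$\limsup_{d\to\infty}\beta_d\le\frac{\int_0^1x\,\phi'(x)^2dx}{\int_0^1\phi(x)^2dx}=\beta. \tag{25}$$

*The algorithm.* Fix an integer $b\ge1$ and put $c_i=Na_i/\sum_ja_j$. Then $\sum_ic_i=N$ and $\sum_ia_i^2/c_i=s_1$. Call the index $i$ *heavy* if $c_i>2$, and *light* otherwise. At least $N/2$ indices are light.

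For each heavy index, put $d_i=\min\{b,\lceil c_i/2\rceil\}$ and assign to it $d_i-1$ light indices. These assignments can be made disjoint, because $\sum(d_i-1)\le\sum c_i/2\le N/2$.

On the coordinates of each resulting group, let $\mathbf A$ be orthogonally similar to $\mathbf B_{d_i}$. Choose the similarity so that the unit vector defining $\beta_{d_i}$ becomes the $i$th coordinate vector. On the unassigned light coordinates, let $\mathbf A$ be the identity. The resulting algorithm (4) is monotone, with $\lambda_{\min}(\mathbf A)=1$.

For a light index, (22) gives $\mathbf G_{ii}\le2\le4/c_i$. For a heavy index, (24) gives $\mathbf G_{ii}\le2\beta_{d_i}/d_i$. This bound is at most $6/c_i$ if $d_i=\lceil c_i/2\rceil$, and it equals $2\beta_b/b$ otherwise.

For $b=N$ the second case does not occur. Then (16) gives $2\operatorname{tr}\mathbf P\le6s_1$, which proves the claim on the efficacy. For general $b$, (16) and (23) give

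$$\mathrm{SC}_{\rm mon}\le(\sqrt b+\sqrt\ell)^2\Bigl(3s_1+\frac{\beta_bs_2}{b}\Bigr). \tag{26}$$

For $b=\lceil\ell\rceil$, the first factor is at most $\min\{6\ell,4b\}$, and (20) follows.

In the regime of (21), choose $b=\lceil\sqrt{\ell s_2/s_1}\rceil$. Then $b/\ell\to\infty$ and $bs_1/s_2\to0$. By (25) and (26), $\limsup\mathrm{SC}_{\rm mon}/s_2\le\beta$.

*The lower bound.* Consider any monotone algorithm and any unit vector $U$. Put $U(\tau)=e^{-\mathbf A\tau}U$ and $Y(\tau)=(\mathbf A+\mathbf A^t)^{1/2}U(\tau)$. Since $\frac{d}{d\tau}\|U(\tau)\|^2=-\|Y(\tau)\|^2$, we have

$$\|U(\tau)\|^2=\int_\tau^\infty\|Y\|^2. \tag{27}$$

The derivative $U'(\tau)$ is also a trajectory, so (27) holds with $U'$ and $Y'$ in place of $U$ and $Y$. Integrating that identity over $\tau$ gives

$$\tfrac12U^t\mathbf GU=\int_0^\infty\tau\|Y'(\tau)\|^2d\tau. \tag{28}$$

The first Dirichlet eigenvalue of a planar disk of radius $\sqrt q$ is $j_0^2/q$ [11]. Apply this fact componentwise to radial functions, with $\tau$ the squared radius. For every Lipschitz vector function $F$ with $F(q)=0$, it gives

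$$\int_0^q\tau\|F'\|^2d\tau\ge\frac\beta q\int_0^q\|F\|^2d\tau. \tag{29}$$

Let $\eta=e^{-\ell/2}$ and $q=(1+\eta)\tau_\ell$. Let $\chi$ equal one on $[0,\tau_\ell]$ and decrease linearly to zero at $q$. By (27), the integral of $\|Y\|^2$ is at least $1-e^{-2\ell}$ over $[0,\tau_\ell]$ and at most $e^{-2\ell}$ over $[\tau_\ell,\infty)$. Applying (29) to $F=\chi Y$, followed by the triangle inequality and (28), we obtain

$$\sqrt{\frac{\beta(1-e^{-2\ell})}{q}}\le\sqrt{\tfrac12U^t\mathbf GU}+\frac{\sqrt q\,e^{-\ell}}{\eta\tau_\ell}.$$

Multiplying by $\sqrt{\tau_\ell}$ gives

$$\sqrt{\tfrac12\tau_\ell\,U^t\mathbf GU}\ \ge\ \sqrt{\frac{\beta(1-e^{-2\ell})}{1+\eta}}-\eta\sqrt{1+\eta}.$$

The right side depends only on $\ell$ and tends to $\sqrt\beta$ as $\ell\to\infty$. By (16), $\liminf\mathrm{SC}_{\rm mon}/s_2\ge\beta$. ■

## V. Examples

The effect already appears with two coefficients. Let $\mathbf Q=\operatorname{diag}(1/81,\,1)$, so that $s_1=50$ and $s_2=82$. Take $p=1$ and a regression vector that whitens the input and then rotates it:

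$$Z_{n,0}=3\begin{bmatrix}3/5&-4/5\\4/5&3/5\end{bmatrix}\mathbf Q^{-1/2}X_n.$$

Direct calculation gives

$$\mathbf A=\begin{bmatrix}1/5&-12/5\\4/15&9/5\end{bmatrix},\qquad \mathbf R=9\mathbf I,\qquad 2\mathbf P=\operatorname{diag}(45,5).$$

Both eigenvalues of $\mathbf A$ equal one. At the same rate, LMS-Newton has $2\mathbf P=\operatorname{diag}(81,1)$. The parameter error thus falls from 82 to the optimum value 50, while the EMSE rises, as [1] requires.

For a transversal filter, let $X_n=(x_n,\dots,x_{n-N+1})^t$ and $x_n=v_n+v_{n-1}$, where $v_n$ is white with unit variance. The eigenvalues of $\mathbf Q$ are $4\sin^2\frac{\pi k}{2N+2}$ for $k=1,\dots,N$. Consequently,

$$s_2=\frac{N(N+2)}6,\qquad s_1\sim\frac{N\log^2N}{\pi^2},\qquad \frac{s_2}{s_1}\sim\frac{\pi^2N}{6\log^2N}.$$

This simple lowpass input therefore comes within logarithmic factors of the largest possible gain in efficacy. If $\ell\to\infty$ with $\ell=o(N/\log^2N)$, Theorems 3 and 4 give the following asymptotic settling costs.

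| Algorithm | Settling cost |
|---|---|
| Best in the class (2) | $s_2$ |
| Best monotone | $(j_0^2/4)\,s_2$ |
| LMS-Newton | $(\ell/2)\,s_2$ |

## VI. Conclusion

For the algorithmic class of [1] and small step sizes, we have found the exact relation between convergence rate and steady-state covariance, and with it the optimum efficacy for every positive definite quadratic criterion. LMS-Newton is optimum only for the EMSE. For the parameter error it can be outperformed by a factor approaching $N$, and by no more. For a finite reduction $e^{-\ell}$ of the initial error, the best improvement is of order $\min\{\ell,s_2/s_1\}$, with or without monotone learning curves.

Like LMS-Newton, our algorithms use $\mathbf Q$, and the range of step sizes for which the local description is accurate depends on the input and on the gain. When $\ell s_1$ and $s_2$ are comparable, we have determined the optimum settling cost only up to a constant factor.

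## Appendix

*Proof of Lemma 2:* The mean of the eigenvalues of $\mathbf H$ is one, so some unit vector $U$ satisfies $U^t\mathbf HU=1$. The compression of $\mathbf H$ to the orthogonal complement of $U$ has trace $b-1$. By induction, there is an orthonormal basis in which $\mathbf H$ has unit diagonal.

In this basis, let $\mathbf T$ be lower triangular with unit diagonal and with $\mathbf T_{jk}=2\mathbf H_{jk}$ for $j>k$. Its eigenvalues equal one, and $\mathbf T+\mathbf T^t=2\mathbf H$.

To prove (8), define the lower triangular matrix polynomial $\mathbf T(z)$ with entries $\mathbf T_{jk}z^{j-k}$ for $j\ge k$. Then $\mathbf T(0)=\mathbf I$, and for $z\ne0$,

$$\mathbf T(z)=\mathbf D(z)\mathbf T\mathbf D(z)^{-1},\qquad \mathbf D(z)=\operatorname{diag}(1,z,\dots,z^{b-1}).$$

For $|z|=1$ the matrix $\mathbf D(z)$ is unitary, so $\operatorname{Re}\{U^*\mathbf T(z)U\}>0$ for every complex $U\neq0$. This expression is harmonic in $z$, and it is therefore positive throughout the unit disk.

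It follows that $\mathbf\Phi(z)=(\mathbf I-\mathbf T(z))(\mathbf I+\mathbf T(z))^{-1}$ is analytic in the disk, has norm at most one, and vanishes at the origin. The Schwarz lemma, applied to $V^*\mathbf\Phi(z)U$ for unit vectors $U$ and $V$, gives $\|\mathbf\Phi(z)\|\le|z|$.

Put $\rho=(1-\theta)/(1+\theta)$ and $\mathbf\Phi=\mathbf\Phi(\rho)$, so that $\mathbf T(\rho)^{-1}=(\mathbf I+\mathbf\Phi)(\mathbf I-\mathbf\Phi)^{-1}$. Writing a real vector as $U=(\mathbf I-\mathbf\Phi)V$, we find

$$U^t\mathbf T(\rho)^{-1}U=\|V\|^2-\|\mathbf\Phi V\|^2\ge\frac{1-\rho^2}{(1+\rho)^2}\|U\|^2=\theta\|U\|^2.$$

Hence $\|e^{-\tau\mathbf T(\rho)^{-1}}\|\le e^{-\theta\tau}$. Undoing the similarity multiplies this bound by at most the condition number $\rho^{-(b-1)}$ of $\mathbf D(\rho)$, which gives (8). ■

*The local description for i.i.d. inputs:* Consider (4) with a fixed stable $\mathbf A$, deterministic $\Delta_0$, and i.i.d. inputs with finite fourth moments. Write $Z_n=\mathbf{AQ}^{-1}X_n$. On symmetric matrices, define

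$$\mathcal L\mathbf\Sigma=\mathbf{A\Sigma}+\mathbf{\Sigma A}^t,\qquad \mathcal D\mathbf\Sigma=\mathbb E\{Z_nX_n^t\mathbf\Sigma X_nZ_n^t\},\qquad \mathcal F=\mathrm{Id}-\mu\mathcal L+\mu^2\mathcal D.$$

The matrices $\mathbf\Sigma_n=\mathbb E\{\Delta_n\Delta_n^t\}$ satisfy the exact recursion $\mathbf\Sigma_n=\mathcal F\mathbf\Sigma_{n-1}+\mu^2\sigma_w^2\mathbf R$.

The eigenvalues of $\mathcal L$ are the sums $\lambda_i+\lambda_j$. By continuity of eigenvalues, the spectral radius of $\mathcal F$ is $1-2\mu\lambda_{\min}(\mathbf A)+o(\mu)$, whether or not $\mathbf A$ is diagonalizable. For small $\mu$ it follows that

$$\lim_{n\to\infty}\mathbf\Sigma_n=\mu\sigma_w^2(\mathcal L-\mu\mathcal D)^{-1}\mathbf R=\mu\sigma_w^2\mathbf P+O(\mu^2).$$

For the transient, choose a norm in which $\|e^{-\tau\mathcal L}\|\le e^{-c\tau}$ for some $c>0$. Since $\mathcal F=e^{-\mu\mathcal L}+O(\mu^2)$, we have $\|\mathcal F\|\le e^{-c\mu/2}$ for small $\mu$. A telescoping sum then gives

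$$\|\mathcal F^n-e^{-n\mu\mathcal L}\|\le n\,O(\mu^2)\,e^{-c(n-1)\mu/2}=O(\mu)$$

uniformly in $n$. Thus the noise-free part of $\mathbb E\{\|\Delta_n\|^2\}$ equals $\|e^{-\mu n\mathbf A}\Delta_0\|^2+O(\mu)\|\Delta_0\|^2$ at all times. ■
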